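# The joint distribution of the traces of a Bernoulli matrix: a local limit theorem for powers up to $N^{1/6-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ be a symmetric $N\times N$ matrix with zero diagonal and independent uniform signs above the diagonal. We determine the joint distribution of the exact integer values of the traces $t_k=\operatorname{tr}B^k$, $3\le k\le m$, for $m\le N^{1/6-\varepsilon}$. Up to an error $O(N^{-\varepsilon})$ in total variation, it is the stationary solution of the Fokker–Planck equation for the traces, restricted to a discrete set defined by explicit congruences. To our knowledge, earlier local limit theorems covered only bounded $m$. We also show that the formula fails once $m$ is of order $N^{1/3}$, and we leave the intermediate range open. The main tool is an induction, by removal of vertices, which bounds exponential sums with a loss that is only additive in the exponent at each step.

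## 1. Introduction

Dyson [1] derived the eigenvalue distribution of the Gaussian ensembles as the equilibrium of a Brownian motion. Joyner and Smilansky [2] showed that the argument can be run on the traces $t_k$ instead, with no appeal to perturbation theory. In these variables the GOE density is proportional to $e^{-t_2/2}$ on the domain $\mathcal T$ of traces of real spectra.

They were aiming at discrete ensembles. Their example was the Bernoulli ensemble $\mathfrak B_N$ of symmetric $N\times N$ matrices with zero diagonal and entries $\pm1$ elsewhere (Seidel matrices), under the uniform measure. Brownian motion is replaced there by the walk which reverses one sign at a time. They argued heuristically that the joint distribution $Q$ of the traces nearly solves the stationary equation of the Gaussian case.

For $\mathfrak B_N$, however, the traces are integers, and $Q$ is a counting function. For fixed $k$, one step of the walk typically moves $t_k$ by about $N^{k/2-1}$, which is far more than the distance between its possible values. A diffusion approximation therefore gives only averages of $Q$ over large regions. This leaves a basic question: how many matrices in $\mathfrak B_N$ have prescribed traces $t_3,\dots,t_m$? (The traces $t_1$ and $t_2$ are constant.)

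We answer this question, in the sense of total variation, for $m\le N^{1/6-\varepsilon}$. The vector $\boldsymbol t=(t_3,\dots,t_m)$ has to satisfy certain congruences. Subject to these,

$$Q(\boldsymbol t)\approx \iota_N\prod_{k=3}^m\Big(\frac{2}{\sqrt{N-1}}\Big)^{k}\sqrt{\frac{k}{4\pi}}\;e^{-ky_k^2/4}.\tag{1.1}$$

Here $\iota_N=1$ for even $N$ and $\iota_N=\frac12$ for odd $N$, and the $y_k$ are centred Chebyshev combinations of the traces. For large $m$ the typical probabilities in (1.1) are as small as $N^{-(1/4+o(1))m^2}$. We also prove that (1.1) fails when $m$ is of order $N^{1/3}$ or larger, because the boundary of $\mathcal T$ is then felt. Thus a power of $N$ is the right kind of range, although we do not find the best exponent.

Central limit theorems for traces are classical [3, 4]. Joyner and Smilansky [5] later made their random walk approach rigorous for random tournaments, using Stein's method, for a fixed number of traces and smooth test functions. The exact law of the first two traces of the Gaussian $\beta$-ensembles is given in [6]. For Haar unitary matrices, whose traces have a density, Johansson and Lambert [7] proved a total variation approximation for almost $\sqrt N$ traces.

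The closest results to ours are the local limit theorems for subgraph counts of Gilmer and Kopparty [8], Berkowitz [9], Sah and Sawhney [10], and especially Sah, Sawhney and Zhu [11]. The last of these gives uniform pointwise estimates for a fixed family of subgraph counts in $G(N,p)$, so the case of fixed $m$ lies within its scope. The method there is decoupling by repeated use of the Cauchy–Schwarz inequality, which loses exponentially in the degree of the statistic. Our statistics have degree a power of $N$, and their number is also a power of $N$.

Congruences for the characteristic polynomial of a Seidel matrix were found by Greaves and Yatsyna [12]. Greaves and Phan [13] showed that the resulting count of classes modulo a fixed power of $2$ is attained. For uniform elements of the finite classical groups, equidistribution of many traces is due to Gorodetsky and Rodgers [14].

Our proof uses the Cauchy–Schwarz decoupling only once. The characteristic polynomial is quadratic in the last row of the matrix, so it suffices to understand the matrices $p(A)$ modulo $1$, where $A$ is a random adjacency matrix and $p$ is a real polynomial. Removing a well chosen vertex lowers the degree of $p$ by one, and the removed row supplies new randomness for the next step.

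Section 2 contains the definitions and the precise statements. In Section 3 we derive the Fokker–Planck equation with error bounds, and in Section 4 we carry out the removal of vertices. Section 5 uses this to reach the individual values of the traces. Section 6 treats the failure at $N^{1/3}$, Section 7 gives applications, and Section 8 discusses what remains open. The algebraic facts and the resolvent estimates are proved in two appendices.

## 2. Definitions and useful relations

### 2.1 Admissible traces

Throughout, $n=N-1$ and $d=m-2$. Vectors in $\mathbb R^d$ are indexed by $3\le k\le m$. We write $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^{\mathsf T}$.

For $B\in\mathfrak B_N$ we have $t_1=0$ and $t_2=Nn$, so that

$$\Phi_B(w):=2\det\Big(I-\frac w2(B+I)\Big)=2-Nw+\sum_{k\ge3}g_kw^k .\tag{2.1}$$

By Newton's identities, $g_k$ equals $-2^{1-k}t_k/k$ plus a polynomial in the earlier traces. These formulae define a bijection $\boldsymbol t\mapsto(g_3,\dots,g_m)$ of $\mathbb R^d$. We call $\boldsymbol t$ *admissible* if $g_3,\dots,g_m$ are integers and

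- for even $N$, they are all even;
- for odd $N$, there is an $f\in1+w\mathbb Z[w]$ with
$$2-Nw+\sum_{k=3}^mg_kw^k\equiv(2-Nw)f(w)^2\pmod{4,\ w^{m+1}}.$$

We use Chebyshev polynomials adapted to $[-2,2]$:
$$T_k(z+z^{-1})=z^k+z^{-k},\qquad U_k(z+z^{-1})=z^k+z^{k-2}+\dots+z^{-k}.$$
With $H=B/\sqrt n$, put

$$y_k=\frac{\operatorname{tr}T_k(H)-\mu_k}{k},\qquad \sum_{k\ge3}\mu_kz^k=\frac{2z^6-z^4}{1-z^2}=-z^4+z^6+z^8+\cdots.\tag{2.2}$$

Then $y_k$ equals $t_k/(kn^{k/2})$ plus an affine function of the earlier traces. So $y=y(\boldsymbol t)$ is another system of coordinates on $\mathbb R^d$. Let $\mathcal A$ be the admissible set in these coordinates.

Following [11], a *skew lattice with steps* $h_3,\dots,h_m$ is a set built one coordinate at a time: once $a_3,\dots,a_{k-1}$ are chosen, $a_k$ ranges over a coset of $h_k\mathbb Z$, which may depend on the earlier choices.

**Proposition 1.** *The traces of every $B\in\mathfrak B_N$ are admissible. The set $\mathcal A$ is a skew lattice with steps $h_k=(2/\sqrt n)^k$, except that $h_3=4n^{-3/2}$ when $N$ is odd.*

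The even case is [12, Corollary 3.2], and the odd case puts the congruences of [12] in a closed form. A direct proof is given in Appendix A.

Let $Q(\boldsymbol t)$ be the probability that a uniform $B\in\mathfrak B_N$ has traces $\boldsymbol t$. Define

$$V=\prod_{k=3}^mh_k,\qquad\gamma(y)=\prod_{k=3}^m\sqrt{\frac k{4\pi}}\,e^{-ky_k^2/4},\qquad \mathcal E(N,m)=\sum_{\boldsymbol t\ \rm admissible}\big|Q(\boldsymbol t)-V\gamma(y(\boldsymbol t))\big| .$$

**Theorem 1.** *For each $0<\varepsilon<1/6$ there is a constant $C$ such that $\mathcal E(N,m)\le CN^{-\varepsilon}$ whenever $3\le m\le N^{1/6-\varepsilon}$.*

**Theorem 2.** *For each $c_0>0$ there is a $c>0$ such that $\mathcal E(N,m)\ge c$ whenever $N$ is large and $c_0N^{1/3}\le m\le N$.*

### 2.2 Separation of scales

Let $\square=\prod_k[0,h_k)$. For a skew lattice with steps $h_k$, the boxes $a+\square$ tile $\mathbb R^d$. Applying $hf(0)=\int_0^hf-\int_0^h(h-x)f'(x)\,dx$ in each coordinate gives, for Schwartz functions $f$,

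$$\sum_{a}\Big|Vf(a)-\int_{a+\square}f\Big|\le\sum_{\emptyset\ne S\subset\{3,\dots,m\}}\Big(\prod_{k\in S}h_k\Big)\Big\|\prod_{k\in S}\partial_k\,f\Big\|_1 .\tag{2.3}$$

For $f=\gamma$ the right side is at most $\prod_k(1+h_k\sqrt k)-1=O(N^{-3/2})$, whatever the value of $m$.

Write $\lfloor x\rfloor$ for the point of $\mathcal A$ whose box contains $x$, and let $y^*$ be a random vector with density $\gamma$. By (2.3), the weights $V\gamma(a)$ are within $O(N^{-3/2})$, in $\ell^1$, of the law of $\lfloor y^*\rfloor$.

From now on, except in Section 6, we assume that $3\le m\le N^{1/6-\varepsilon}$ and that $N$ is large. Constants $c,C>0$ may depend on $\varepsilon$. We fix

$$\tau=N^{-5/3},\qquad\lambda=N^{-5/12-\varepsilon/4},\qquad\delta=N^{-1/4}.$$

Let $Z$ be independent of $B$, with independent centred Gaussian coordinates of variances $\sigma_k^2=\frac2k(e^{2k\tau}-1)\sim4\tau$.

**Proposition 2.** $d_{\rm TV}(y+Z,\ y^*)\le CN^{-\varepsilon}$.

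**Proposition 3.** $d_{\rm TV}(y,\ \lfloor y+Z\rfloor)\le CN^{-\varepsilon}$.

Rounding cannot increase total variation. The two propositions therefore give $d_{\rm TV}(y,\lfloor y^*\rfloor)\le CN^{-\varepsilon}$, which proves Theorem 1.

### 2.3 Resolvent estimates

We use Talagrand's inequality [15] in the following form. If $x$ has independent coordinates in $[-1,1]$ and $F$ is convex and $L$-Lipschitz, then

$$\mathbf P(|F(x)-\mathbf EF(x)|>u)\le Ce^{-cu^2/L^2}.\tag{2.4}$$

The same holds with a median in place of the mean.

Sign matrices of every order will be normalised by the same factor $\sqrt n$. For such a normalised matrix $H$ let

$$G(z)=(z+z^{-1}-H)^{-1}=\sum_{k\ge0}z^{k+1}U_k(H),$$

and let $\mathcal C$ be the circle $|z|=1-1/m$. A sign matrix of order between $n-m$ and $N$ is called *tame* if each of its principal submatrices of order at least $n-m$, itself included, satisfies

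$$\|H\|\le2+N^{-1/2},\qquad |(G(z)-zI)_{ij}|\le\lambda\quad\text{for all }i,j\text{ and }z\in\mathcal C.$$

**Lemma 1.** *For every fixed $K$, with probability $1-O(N^{-K})$ the matrix $B$ is tame and, for all $z,z'\in\mathcal C$,*

$$|\operatorname{tr}G(z)-Nz|\le N^{1/3},\qquad\Big|\operatorname{tr}G(z)G(z')-\frac{Nzz'}{1-zz'}\Big|\le N^{2/3}.\tag{2.5}$$

*Moreover $\mathbf E\,y_k^8\le CN^8$ for $k\le m$.*

This follows from eigenvalue rigidity; see Appendix B.

For a real polynomial $P=\sum a_kU_k$ put $\|P\|^2=\sum a_k^2$. This is its squared $L^2$ norm for the semicircle law. Suppose that the matrix is tame and $\deg P\le2m$. Parseval's identity on $\mathcal C$, together with the bound $|U_k|\le C(k+1)$ on the spectrum for $k\le 2m$, gives

$$|(P(H)-a_0I)_{ij}|\le C\lambda\|P\|,\qquad\|P(H)\|\le Cm^{3/2}\|P\|.\tag{2.6}$$

If $\deg P\le m$, we may apply the first bound to $P^2$. Since $\|P^2\|\le Cm^{3/2}\|P\|^2$ and $\lambda m^{3/2}\to0$, we obtain

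$$\sum_iP(H)_{ij}^2=(1+o(1))\|P\|^2\quad\text{for every }j.\tag{2.7}$$

## 3. The Fokker–Planck equation

Let $\Delta^{ij}y$ be the change in $y$ when $B_{ij}$ and $B_{ji}$ change sign. With the unit of time used in [2], the drift and diffusion coefficients of the walk are

$$R_k=\frac12\sum_{i<j}\Delta^{ij}y_k,\qquad R_{kl}=\frac12\sum_{i<j}\Delta^{ij}y_k\,\Delta^{ij}y_l .$$

### 3.1 The coefficients

We compute all the coefficients at once, on the event of Lemma 1, starting from

$$-\log\det(I-zH+z^2I)=\sum_{k\ge1}\frac{z^k}k\operatorname{tr}T_k(H).\tag{3.1}$$

A sign change has rank two, and it multiplies the determinant by $(1+2H_{ij}G_{ij})^2-4H_{ij}^2G_{ii}G_{jj}$. Hence

$$\sum_{k\ge3}z^k\Delta^{ij}y_k=-\log(1+a_{ij}(z)),\qquad a_{ij}=4H_{ij}G_{ij}+\frac4n\big(G_{ij}^2-G_{ii}G_{jj}\big).\tag{3.2}$$

On $\mathcal C$ we have

$$a_{ij}=4H_{ij}G_{ij}-\frac{4z^2}n+O(\lambda/N),\qquad |a_{ij}|\le C\lambda N^{-1/2}.\tag{3.3}$$

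By the maximum principle the last bound also holds inside $\mathcal C$, so the series (3.2) converges on $\mathcal C$.

Put $Y(z)=\sum_{k\ge3}z^k\operatorname{tr}T_k(H)$ and $\Theta=Y/(1-z^2)$. Since $\operatorname{tr}T_1(H)=0$ and $\operatorname{tr}T_2(H)=-N$,

$$\operatorname{tr}G=z(N+\Theta),\qquad\operatorname{tr}HG=Nz^2+(1+z^2)\Theta .$$

By (2.5), $\Theta=O(N^{1/3})$ on $\mathcal C$. It follows that

$$-\frac14\sum_{i\ne j}a_{ij}=-\operatorname{tr}HG+\frac{(\operatorname{tr}G)^2-\operatorname{tr}G^2}n=-Y(z)-\frac{z^4}{1-z^2}+O(N^{-1/3}).\tag{3.4}$$

Next write $G'=G(z')$. From (3.3) and $\sqrt N\lambda^2\le N^{-1/3}$ we get

$$\begin{aligned}\frac14\sum_{i\ne j}a_{ij}(z)a_{ij}(z')&=\frac4n\Big(\operatorname{tr}GG'-\sum_iG_{ii}G'_{ii}-z'^2\operatorname{tr}HG-z^2\operatorname{tr}HG'+Nz^2z'^2\Big)+O(N^{-1/3})\\&=\frac{4(zz')^3}{1-zz'}+O(N^{-1/3}).\end{aligned}\tag{3.5}$$

The sum $\sum_iG_{ii}G'_{ii}$ corresponds to the non-spectral term called $\zeta$ in [2].

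In the expansion of the logarithm, terms of order three and higher contribute $O(\sqrt N\lambda^3)$ after summation over $i,j$. Therefore, on $\mathcal C$,

$$\sum_kR_kz^k=-Y(z)+\frac{2z^6-z^4}{1-z^2}+O(N^{-1/3}),\qquad\sum_{k,l}R_{kl}z^kz'^l=4\sum_{k\ge3}(zz')^k+O(N^{-1/3}).$$

By (2.2), the main term of the first expression is $-\sum ky_kz^k$.

We now apply Parseval's identity, noting that $|z|^k\ge c$ for $k\le m$. The complement of the event of Lemma 1 is handled by the eighth moment bound and the Cauchy–Schwarz inequality. With indices restricted to $3,\dots,m$, the result is

$$\mathbf E\Big(\sum_k(R_k+ky_k)^2\Big)^{1/2}+\mathbf E\Big(\sum_{k,l}(R_{kl}-4I_{kl})^2\Big)^{1/2}\le CN^{-1/3},\qquad\sum_{i<j}\mathbf E|\Delta^{ij}y|^4\le C\lambda^4.\tag{3.6}$$

The limiting generator is thus $\mathcal L=\sum_k(2\partial_k^2-ky_k\partial_k)$. The stationary solution of the corresponding Fokker–Planck equation is $\gamma$.

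### 3.2 Proof of Proposition 2

We use the generator form of Stein's method [16, 17], as in [5]. For a smooth function $F$, let $\|\nabla^jF\|$ be the supremum of the Hilbert–Schmidt norm of its $j$-th derivative.

Fix $i<j$ and put $\Delta=\Delta^{ij}y$. The pair $(y,y+\Delta)$ is exchangeable, so
$$\mathbf E\,\Delta\cdot(\nabla F(y+\Delta)+\nabla F(y))=0.$$
The trapezoidal rule gives

$$\Delta\cdot(\nabla F(y+\Delta)-\nabla F(y))=\tfrac12\big(\nabla^2F(y)+\nabla^2F(y+\Delta)\big)[\Delta,\Delta]+O(\|\nabla^4F\||\Delta|^4),$$

and the two Hessian terms have the same expectation. Hence
$$\mathbf E\big(\Delta\cdot\nabla F(y)+\tfrac12\nabla^2F(y)[\Delta,\Delta]\big)=O(\|\nabla^4F\|\,\mathbf E|\Delta|^4).$$
Summing over $i<j$ and using (3.6), we find

$$|\mathbf E\,\mathcal LF(y)|\le CN^{-1/3}\big(\|\nabla F\|+\|\nabla^2F\|\big)+C\lambda^4\|\nabla^4F\|.\tag{3.7}$$

Now let $F$ be measurable with $|F|\le1$. For a standard Gaussian vector $\xi$, put

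$$F_s(x)=\mathbf E\,F\Big(\big(e^{-ks}x_k+\sqrt{\tfrac2k(1-e^{-2ks})}\,\xi_k\big)_k\Big),$$

so that $\partial_sF_s=\mathcal LF_s$. Gaussian integration by parts expresses $\nabla^jF_s$ through the Hermite coefficients of order $j$ of a function bounded by $1$. Each index $k$ carries the factor $(k/(2(e^{2ks}-1)))^{1/2}\le(e^{2s}-1)^{-1/2}$. Bessel's inequality then gives the dimension-free bound
$$\|\nabla^jF_s\|\le\sqrt{j!}\,(e^{2s}-1)^{-j/2}.$$
Integrating (3.7) over $s\ge\tau$ yields

$$|\mathbf EF_\tau(y)-\mathbf EF(y^*)|\le CN^{-1/3}\log N+C\lambda^4/\tau\le CN^{-\varepsilon}.$$

Since $\mathbf EF_\tau(y)=\mathbf EF((e^{-k\tau}(y_k+Z_k))_k)$, the vector $y+Z$ is within $CN^{-\varepsilon}$ of $(e^{k\tau}y_k^*)_k$ in total variation. The latter is within $C\sum_kk\tau\le Cm^2\tau$ of $y^*$. ∎

## 4. Removing vertices

Call a quantity *negligible* if it is at most $C\exp(-c\sqrt N/\log N)$. Since $m^3\le N^{1/2-3\varepsilon}$, a negligible quantity stays negligible when multiplied by $N^{Cm^3}$.

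### 4.1 Notation

Let $e(x)=e^{2\pi ix}$, let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$, and let $\varphi(x)=\frac34+\frac14\cos2\pi x$. Then

$$|\cos\pi x|\le\varphi(x),\qquad e^{-C\langle x\rangle^2}\le\varphi(x)\le e^{-2\langle x\rangle^2},\qquad|(\log\varphi)'|\le\pi.$$

For $S\subset[s]=\{1,\dots,s\}$ put $\varphi_S(\xi)=\prod_{i\in S}\varphi(\xi_i)$. This is the Fourier transform of a law $\nu_S$ on $\mathbb Z^s$. Under $\nu_S$ the coordinates outside $S$ vanish, and those in $S$ are independent and take the values $0,1,-1$ with probabilities $\frac34,\frac18,\frac18$.

For a real symmetric matrix $M$ and independent $x\sim\nu_S$, $x'\sim\nu_{S'}$, define

$$\beta_{S,S'}(M)=\mathbf E\,e(x^{\mathsf T}Mx')=\mathbf E\,\varphi_{S'}(Mx)=\mathbf E\,\varphi_S(Mx').$$

This is positive and symmetric in $S,S'$, and it does not increase when either set is enlarged.

Suppose $b$ has independent coordinates, and those in $S$ have Fourier transforms bounded in modulus by $\varphi$. Then for every fixed $\xi$,

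$$\mathbf E_b\,\varphi_{S'}(\xi+Mb)=\mathbf E_{x'}\big[e(x'\cdot\xi)\,\mathbf E_b\,e(b\cdot Mx')\big]\le\beta_{S,S'}(M).\tag{4.1}$$

This applies to $b\sim\nu_S$, to a uniform $b\in\{0,1\}^S$, and to the difference of two independent such uniform vectors. Comparison with a lazy law in this way is familiar from the singularity problem [18].

Let $A$ be the adjacency matrix of a graph on $[s]$. Put $H=(J-I-2A)/\sqrt n$, and call $A$ tame if $J-I-2A$ is tame. We pair polynomials $p$ and $P$ by

$$p(X)=P\big(-(1+2X)/\sqrt n\big),\qquad\text{so that}\quad p(A)=P(H-J/\sqrt n).\tag{4.2}$$

Set $\|p\|=\|P\|$. This is an $L^2$ norm for a probability measure on the interval $|1+2X|\le2\sqrt n$. Let
$$[\![p]\!]=\min_{f\in\mathbb Z[X]}\|p-f\|.$$
A polynomial of degree $k$ with leading coefficient $a$ has norm at least $|a|(\sqrt n/2)^k$. In particular, if $\|p-f\|<\sqrt n/2$, then subtracting $f$ does not raise the degree of $p$.

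Finally, let $\mathcal N$ be the set of polynomials of degree less than $m$ with coefficients in $(2N)^{-2m}\mathbb Z\cap[0,1)$. Thus $|\mathcal N|=(2N)^{2m^2}$. For a real polynomial $\alpha$ of degree less than $m$, obtain $\alpha^\flat\in\mathcal N$ by reducing each coefficient modulo $1$ and rounding down. For $s\le N$ and $b\in\{0,1\}^s$, the rounding changes $\alpha(A)b$ by at most $N^{-m}$ in $\ell^1$, modulo $\mathbb Z^s$. The rounding error also has norm at most $N^{-m}$ as a polynomial. Hence

$$\varphi_S(\xi+\alpha(A)b)\le2\varphi_S(\xi+\alpha^\flat(A)b),\qquad[\![\alpha^\flat]\!]\ge[\![\alpha]\!]-\delta .\tag{4.3}$$

### 4.2 Polynomials of moderate size

The induction starts from a statement about a fixed tame matrix.

**Lemma 2.** *Let $A$ be tame of order $s$, let $\deg p<m$, and suppose $[\![p]\!]\le100/\delta$.*

*(a) If $[\![p]\!]\ge\delta$ and $|S|\ge n/3$, then $\beta_{S,[s]}(p(A))$ is negligible.*

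*(b) If $[\![p+a]\!]\ge\delta$ for every real $a$, then $\beta_{S,S^c}(p(A))$ is negligible for some $S$.*

*The bounds are uniform in $A$ and $p$.*

*Proof.* Subtract an integer polynomial so that $\|p\|=[\![p]\!]$. By minimality, the coefficient $a_0$ in $P=\sum a_kU_k$ satisfies $|a_0|\le\frac12$. In case (b) subtract $a_0$ as well; this affects only the diagonal of $p(A)$. In both cases we now have $\delta\le\|P\|\le100/\delta$.

With $H_0=H-J/\sqrt n$, which is a linear polynomial in $A$, we have
$$H^k-H_0^k=n^{-1/2}\sum_{l<k}H_0^l\,J\,H^{k-1-l}.$$
So for every $x$ there is a polynomial $\alpha$ of degree less than $m$ with $p(A)x=P(H)x+\alpha(A)\mathbf 1$. Summing over the possible values of $\alpha^\flat$ and using (4.3) and (4.1), we get

$$\beta_{S,S'}(p(A))\le2|\mathcal N|\,\beta_{S,S'}(M),\qquad M=P(H).$$

It therefore suffices to treat $M$.

Write $M=a_0I+M^\circ$. By (2.6) and (2.7), the entries of $M^\circ$ are $O(\lambda\|P\|)$, and its rows have squared norm at most $2\|P\|^2$. Let
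$$\kappa=\kappa_0\min(1,\|P\|^{-2}),$$
where $\kappa_0$ is a small absolute constant. Then $\kappa\ge cN^{-1/2}$ and $\kappa/\lambda^2\ge cN^{1/3}$.

Form $S_1$ by keeping each element of $S$ independently with probability $\kappa$. In case (b), start from $S=[s]$. With positive probability,

$$|S_1|\ge\frac{\kappa n}4,\qquad\max_i\sum_{j\in S_1}(M^\circ_{ij})^2\le4\kappa\|P\|^2,\qquad\|M_{[s]\times S_1}\|^2\le L^2:=C\|P\|^2(\kappa m^3+\log N).\tag{4.4}$$

Indeed, the first two bounds hold with probability $1-o(1)$ by Chernoff's inequality. For the third we use the matrix Chernoff inequality [19]: independent positive semidefinite matrices $X_j$ of order at most $N$ and norm at most $a$ satisfy $\mathbf E\|\sum X_j\|\le C(\|\sum\mathbf EX_j\|+a\log N)$. Apply it to the outer products of the retained columns of $M$, using (2.6) and (2.7), and then use Markov's inequality. Fix such an $S_1$.

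Let $S'=[s]$ in case (a) and $S'=S_1^c$ in case (b). Let $M_1$ be the $S'\times S_1$ block of $M$, and $D$ its Hilbert–Schmidt norm. Each column of $M_1$ has squared norm at least $\|P\|^2/2$. In case (b) this uses $M=M^\circ$, symmetry, and the second bound in (4.4). Thus

$$D^2\ge\kappa n\|P\|^2/8\ge c\sqrt N,\qquad D^2/L^2\ge c\sqrt N/\log N.$$

For $x\sim\nu_{S_1}$ consider the convex $L$-Lipschitz functions

$$F_1(x)=|M_1x|,\qquad F_2(x)=\operatorname{dist}\big(M_1x,[-\tfrac34,\tfrac34]^{S'}\big).$$

We have $\mathbf EF_1^2=D^2/4$. Since $|a_0x_i|\le\frac12$ and $(|u|-\frac14)_+\le u^2$,

$$\mathbf EF_2^2\le\sum_i\mathbf E(M^\circ x)_i^4\le3N(4\kappa\|P\|^2)^2\le800\,\kappa_0D^2.$$

If $\kappa_0$ is small, (2.4) shows that $F_1\ge D/3$ and $F_2\le D/20$ outside an event of negligible probability.

The inequality $|u|\le3\langle u\rangle+4(|u|-\frac34)_+$ implies $F_1\le3\operatorname{dist}(M_1x,\mathbb Z^{S'})+4F_2$. So outside the exceptional event, $\operatorname{dist}(M_1x,\mathbb Z^{S'})\ge D/23$ and $\varphi_{S'}(Mx)\le e^{-cD^2}$. Hence $\beta_{S_1,S'}(M)$ is negligible. This proves (b), and (a) follows by monotonicity. ∎

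### 4.3 One step

Fix $x\in\mathbb Z^s$ and a polynomial $p$ of degree $k$, where $1\le k<m$. Define polynomials $\alpha_1,\dots,\alpha_s$ of degree less than $k$ by

$$\alpha_j(X)=\Big(\frac{p(A)-p(X)}{A-X}\,x\Big)_j.\tag{4.5}$$

Let $A_j$ be $A$ with vertex $j$ removed, and let $b_j$ be the $j$-th column of $A$ without its diagonal entry. A superscript $(j)$ means that coordinate $j$ is omitted. Then

$$\big(p(A)x\big)^{(j)}=p(A_j)x^{(j)}+\alpha_j(A_j)\,b_j.\tag{4.6}$$

For $p=X^k$ this follows by iterating $(A^kx)^{(j)}=A_j(A^{k-1}x)^{(j)}+(A^{k-1}x)_jb_j$. The general case follows by linearity.

Now let $A$ be uniformly random of order $s$, and define

$$\bar\beta_s(p)=\max_{|S|\ge n/3}\mathbf E\big[1_{A\ \rm tame}\,\beta_{S,[s]}(p(A))\big].$$

Suppose that $s>n-m$, $|S'|\ge n/3+1$ and $\mathcal P\subset\mathcal N$. We claim that

$$\mathbf E\Big[1_{A\ \rm tame}\,1_{\{\alpha_j^\flat\in\mathcal P\text{ for some }j\}}\,\varphi_{S'}(p(A)x)\Big]\le2N|\mathcal N|\max_{\alpha\in\mathcal P}\bar\beta_{s-1}(\alpha).\tag{4.7}$$

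By (4.6) and (4.3), the integrand is at most

$$2\sum_j\sum_{\alpha\in\mathcal P}1_{A_j\ \rm tame}\;\varphi_{S'\setminus j}\big(p(A_j)x^{(j)}+\alpha(A_j)b_j\big).$$

In each term $\alpha$ is deterministic, and $b_j$ is uniform and independent of $A_j$. Averaging over $b_j$ by (4.1) proves the claim. No square root is taken in (4.7), and this is why it can be iterated $m$ times.

The next lemma supplies a suitable vertex $j$ whenever $p$ is too large for Lemma 2. Call $x$ *balanced* if at least $N/50$ of its coordinates equal $1$ and at least $N/50$ equal $0$. If $|S|\ge n/3$, then $x\sim\nu_S$ is balanced with probability at least $1-e^{-cN}$.

**Lemma 3.** *If $A$ is tame, $x$ is balanced and $[\![p]\!]>100/\delta$, then $[\![\alpha_j]\!]\ge2\delta$ for some $j$.*

*Proof.* Suppose not. Then $\alpha_j\equiv\rho_j$ modulo $\mathbb Z[X]$, with $\|\rho_j\|<2\delta$ for all $j$.

Write $A-X=J/2-K(X)$, where $K(X)=(\sqrt nH+I)/2+X$. On the interval that defines our norm, $\|K(X)\|\le3\sqrt N$. By (4.5),

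$$p(X)x\equiv p(A)x-\tfrac12J\rho(X)+K(X)\rho(X)\pmod{\mathbb Z[X]^s},\qquad\sum_j\|(K\rho)_j\|^2\le36N^2\delta^2.$$

Since $x$ is balanced, there are indices $i,j$ with $x_i=1$ and $x_j=0$ for which both $\|(K\rho)_i\|^2$ and $\|(K\rho)_j\|^2$ are at most $1800N\delta^2=1800/\delta^2$.

Subtract coordinate $j$ of the congruence from coordinate $i$. The term with $J$ cancels, leaving
$$p\equiv\text{const}+(K\rho)_i-(K\rho)_j.$$
Hence $[\![p]\!]\le\frac12+2\sqrt{1800}/\delta<100/\delta$, a contradiction. ∎

### 4.4 The induction

**Lemma 4.** *Let $A$ be uniformly random of order $n$, and let $\deg p\le m-2$. The following bounds hold uniformly in $p$.*

*(a) If $[\![p+a]\!]\ge\delta$ for every real $a$, then $\mathbf E\big[1_{A\ \rm tame}\min_S\beta_{S,S^c}(p(A))\big]$ is negligible.*

*(b) If $p$ has leading coefficient $\frac12$, then $\mathbf E\big[1_{A\ \rm tame}\,\varphi_{[n]}(p(A)\mathbf 1)\big]\le e^{-cN}$.*

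*Proof.* (a) For $0\le k<m$, let $\beta^{(k)}$ be the supremum of $\bar\beta_s(p)$ over all $p$ with $\deg p\le k$ and $[\![p]\!]\ge\delta$, and all $s$ with $n-m+k\le s\le n$.

Polynomials with $[\![p]\!]\le100/\delta$, which include all constants, are covered by Lemma 2(a). For the others write $\beta_{S,[s]}(p(A))=\mathbf E_x\varphi_{[s]}(p(A)x)$. If $x$ is balanced and $A$ is tame, then Lemma 3 and (4.3) give a $j$ with $[\![\alpha_j^\flat]\!]\ge\delta$. Apply (4.7) with
$$\mathcal P=\{\alpha\in\mathcal N:\deg\alpha<k,\ [\![\alpha]\!]\ge\delta\}.$$
We obtain

$$\beta^{(0)}\le\eta_N,\qquad\beta^{(k)}\le2N|\mathcal N|\,\beta^{(k-1)}+\eta_N,$$

where $\eta_N$ is negligible and independent of $k$. So every $\beta^{(k)}$ is at most $N^{Cm^3}\eta_N$, which is negligible.

Now take $p$ as in (a). If $[\![p]\!]\le100/\delta$, use Lemma 2(b). Otherwise fix $S$ of size $\lfloor n/2\rfloor$, and apply Lemma 3 and (4.7) once more, with $x\sim\nu_S$ and $S'=S^c$.

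(b) If $p$ has degree $k\ge1$ and leading coefficient $\frac12$, and $x_j=1$, then $\alpha_j^\flat$ has degree $k-1$ and leading coefficient $\frac12$. For $|S|\ge n/3$, the probability that $x\sim\nu_S$ has no coordinate equal to $1$ is at most $(7/8)^{n/3}$. For the constant $p=\frac12$ we also have $\bar\beta_s(p)\le(7/8)^{n/3}$.

The same recursion therefore gives $\bar\beta_s(p)\le N^{Cm^3}(7/8)^{n/3}$ throughout this class. A final application of (4.7), with $x=\mathbf 1$, proves (b) for nonconstant $p$. For $p=\frac12$ we have $\varphi_{[n]}(p(A)\mathbf 1)=2^{-n}$. ∎

## 5. The stationary solution on the admissible set

We now prove Proposition 3, using only the randomness of the last row. Write

$$B=\begin{pmatrix}B'&v\\v^{\mathsf T}&0\end{pmatrix},\qquad B'=J-I-2A,\qquad H'=B'/\sqrt n,\qquad v=\mathbf 1-2u,$$

so that $u$ is uniform on $\{0,1\}^n$. Put $q_k=v^{\mathsf T}U_{k-2}(H')v/n$. Schur's formula gives

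$$\frac{\det(I-zH+z^2I)}{\det(I-zH'+z^2I)}=\frac z{G_{NN}(z)}=1-\sum_{k\ge3}q_kz^k.\tag{5.1}$$

By (3.1),

$$y_k=c_k(B')+q_k+\psi_k(q),\qquad\psi_k(q)=[z^k]\sum_{j\ge2}\frac1j\Big(\sum_{l=3}^mq_lz^l\Big)^j,\tag{5.2}$$

where $c_k(B')$ does not depend on $v$, and $\psi_k$ involves only $q_3,\dots,q_{k-1}$. For fixed $B'$, therefore, $q=(q_3,\dots,q_m)$ is another coordinate system. In it, $\mathcal A$ becomes a skew lattice $\mathcal A'$ with the same steps.

For $\theta\in\mathbb R^d$ let $P_\theta=\frac8n\sum_k\theta_kU_{k-2}$, and let $p_\theta$ correspond to it by (4.2). Then
$$\theta\cdot q=\tfrac18v^{\mathsf T}P_\theta(H')v,\qquad\|p_\theta\|=8|\theta|/n.$$
Define the lattice

$$\Lambda^*=\{\theta:\ p_\theta\in\mathbb Z[X]+\mathbb R\},$$

and let $\Lambda$ be its dual. Neither depends on $B'$. Nonzero vectors of $\Lambda^*$ have length at least $n^{3/2}/16$, and its covolume is $\prod_{j=1}^{d}\frac n8(\sqrt n/2)^j\in[1,N^{m^2}]$.

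The following lemma, proved in Appendix A, accounts for the prime $2$.

**Lemma 5.** *Fix $B'$. The set $\mathcal A'$ is a finite union of cosets of $\Lambda$. There is an abelian group $\Gamma$ of order $2^{m-1}$, and a function $r(u)\in\Gamma$ of the integers $u^{\mathsf T}A^j\mathbf 1$, $0\le j\le m-2$, with the following properties.*

*(i) Each nontrivial character of $\Gamma$, evaluated at $r(u)$, has the form $e(u^{\mathsf T}\alpha(A)\mathbf 1)$, where $\alpha\in\mathcal N$ has degree at most $m-2$ and leading coefficient $\frac12$.*

*(ii) There is a map from $\Gamma$ onto the set of cosets in $\mathcal A'$, with fibres of equal size, which sends $r(u)$ to the coset containing $q$.*

### 5.1 Fourier estimates

Let $\omega$ be the law of $q$ given $B'$. Put $\hat\omega(\theta)=\mathbf E_u\,e(\theta\cdot q)$ and $\hat\omega_r(\theta)=\mathbf E_u[1_{r(u)=r}\,e(\theta\cdot q)]$. Let $\varrho=n\delta/8$, and let $\mathfrak m$ be the complement of the ball $|\theta|<\varrho$ in the torus $\mathbb R^d/\Lambda^*$.

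*Large frequencies.* Expanding $v=\mathbf 1-2u$ and $H'=(J-I-2A)/\sqrt n$ shows that $\theta\cdot q-\frac12u^{\mathsf T}p_\theta(A)u$ depends on $u$ only through the integers $u^{\mathsf T}A^j\mathbf 1\in[0,N^m)$, $0\le j\le m-2$. The same is true of $r(u)$. Fourier expansion on $(\mathbb Z/N^m\mathbb Z)^{m-1}$ therefore gives

$$|\hat\omega_r(\theta)|\le N^{m^2}\sup_{a\in\mathbb R^n}\big|\mathbf E\,e\big(\tfrac12u^{\mathsf T}p_\theta(A)u+a\cdot u\big)\big|.$$

We decouple as in [20]. Given $S$, apply the Cauchy–Schwarz inequality in $u_{S^c}$, expand the square using an independent copy $u'_S$ of $u_S$, and average over $u_{S^c}$. The squared modulus of the last expectation is then at most

$$\mathbf E\prod_{i\notin S}\big|\cos\pi\big(p_\theta(A)(u_S-u'_S)\big)_i\big|\le\beta_{S,S^c}(p_\theta(A)),$$

by (4.1).

If $\theta\in\mathfrak m$, then $[\![p_\theta+a]\!]\ge\delta$ for every real $a$, because each $p_\theta$ is orthogonal to the constants. So Lemma 4(a) applies, and we may integrate its bound over $\mathfrak m$. Combining this with Lemma 1, Lemma 4(b) and Markov's inequality, we find that with probability $1-O(1/N)$ the matrix $B'$ has the following three properties.

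1. It is tame.
2. The quantity $\sum_r\int_{\mathfrak m}|\hat\omega_r|$ is negligible.
3. For every $\alpha\in\mathcal N$ of degree at most $m-2$ with leading coefficient $\frac12$, at least $c_1N$ coordinates of $\alpha(A)\mathbf 1$ are at distance at least $c_1$ from $\mathbb Z$. Here $c_1>0$ is a constant.

For the third property we used a union bound over $\mathcal N$ and the inequality $\varphi(x)\ge e^{-C\langle x\rangle^2}$. Fix such a $B'$. All the bounds below are uniform in this choice.

*Small frequencies.* We claim that

$$\big|\hat\omega_r(\theta)-\hat\omega(\theta)/|\Gamma|\big|\quad\text{is negligible for }|\theta|\le\varrho.\tag{5.3}$$

By Lemma 5(i), it suffices to bound $\mathbf E\,e(v^{\mathsf T}Mv+a\cdot u)$, where $a=\alpha(A)\mathbf 1$ and $M=P_\theta(H')/8$. By (2.6) and (2.7), the entries of $M$ are $O(\lambda\delta)$, its rows have norm at most $\delta$, and $\|M\|\le1$.

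Choose a set $S$ of $\lceil\sqrt N\rceil$ indices with $\langle a_i\rangle\ge c_1$, and condition on $v_{S^c}$. Up to a constant, the phase is

$$\sum_{i\in S}\xi_iv_i+2\sum_{i<j\in S}M_{ij}v_iv_j,\qquad\xi_i=-\tfrac12a_i+2(Mv_{S^c})_i.$$

The norm of $((Mv_{S^c})_i)_{i\in S}$ is a convex $1$-Lipschitz function of $v_{S^c}$, with second moment at most $|S|\delta^2\le2$. By (2.4), it is at most $c_1N^{1/4}/12$ outside an event of negligible probability. In that case at least half of the $i\in S$ have $\langle2\xi_i\rangle\ge c_1/2$. For these, $|\cos2\pi\xi_i|\le\vartheta$, where $\vartheta\in(0,1)$ is a constant.

Now write $e(2M_{ij}v_iv_j)=\cos4\pi M_{ij}+iv_iv_j\sin4\pi M_{ij}$ and expand the product over pairs. A term with $k$ sine factors involves at most $2k$ of the variables $v_i$, and every other variable contributes $\cos2\pi\xi_i$. The conditional expectation is therefore at most

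$$\vartheta^{|S|/2}\prod_{i<j\in S}\big(1+4\pi\vartheta^{-2}|M_{ij}|\big)\le\exp\big(-c\sqrt N+CN\lambda\delta\big)$$

in modulus. Since $N\lambda\delta\le N^{1/3}$, this proves (5.3).

### 5.2 Inversion

Fix a smooth even function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\chi(\theta)=\prod_k\chi_0(\theta_k/\varrho)$ and

$$f(x)=\int_{\mathbb R^d}\chi(\theta)\hat\omega(\theta)e(-\theta\cdot x)\,d\theta=(\omega*\check\chi)(x).$$

The support of $\chi$ lies in the ball $|\theta|<n^{3/2}/32$, which embeds in the torus.

For each $r$, apply Fourier inversion on the corresponding coset of $\Lambda$. By property 2, (5.3) and Lemma 5(ii), for $a\in\mathcal A'$ the probability $\omega(a)$ equals $f(a)\operatorname{covol}(\Lambda)/K$ up to a negligible error, where $K$ is the number of cosets in $\mathcal A'$. Since $\mathcal A'$ has density $1/V$, we have $\operatorname{covol}(\Lambda)/K=V$. Thus

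$$\sup_{a\in\mathcal A'}|\omega(a)-Vf(a)|\quad\text{is negligible.}\tag{5.4}$$

Let $\gamma_Z$ be the density of $Z$, so that $f_Z=\omega*\gamma_Z$ is the density of $q+Z$. The Fourier transform of $f_Z-f*\gamma_Z$ is $(1-\chi)\hat\omega\hat\gamma_Z$, and its $L^1$ norm is negligible. For $|\theta|<n^{3/2}/32$ this follows from property 2, and for larger $\theta$ it follows from $\hat\gamma_Z(\theta)\le e^{-\tau|\theta|^2}$. Hence

$$\|f_Z-f*\gamma_Z\|_\infty\quad\text{is negligible.}\tag{5.5}$$

To sum these estimates, let $\mathcal K=[-N^m,N^m]^d$. Its volume, and the number of points of $\mathcal A'$ in it, are at most $N^{Cm^2}$. The measure $\omega$ is supported in $[-N,N]^d$. The kernel $\check\chi$ is a product of $d$ rapidly decreasing functions, each of bounded $L^1$ norm. So $|f|$, $|f|*\gamma_Z$ and $f_Z$ each have mass at most $mC^mN^{-m}=O(1/N)$ outside $\frac12\mathcal K$. In particular, (5.5) gives $\|f_Z-f*\gamma_Z\|_1=O(1/N)$.

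Bernstein's inequality states that $\|\partial_kF\|_1\le4\pi\varrho\|F\|_1$ whenever $\hat F$ is supported in $|\theta_k|\le2\varrho$. Therefore

$$\|f*\gamma_Z-f\|_1\le\tfrac12\sum_k\sigma_k^2\|\partial_k^2f\|_1\le Cm\tau\varrho^2\|f\|_1\le CN^{-\varepsilon}\|f\|_1.$$

Since $\|f_Z\|_1=1$, it follows that $\|f\|_1\le2$ and $\|f-f_Z\|_1\le CN^{-\varepsilon}$.

Bernstein's inequality also bounds the right side of (2.3), for this $f$, by $2\big(\prod_k(1+4\pi\varrho h_k)-1\big)=O(N^{-3/4})$. Using (5.4) for $a\in\mathcal K$ and the tail bound for $a\notin\mathcal K$, we conclude that

$$\sum_{a\in\mathcal A'}\Big|\omega(a)-\int_{a+\square}f_Z\Big|\le CN^{-\varepsilon}.\tag{5.6}$$

### 5.3 Return to the traces

Let $q'$ be the point of $\mathcal A'$ whose box contains $q+Z$. By (5.6), the laws of $q$ and $q'$ given $B'$ are within $CN^{-\varepsilon}$ of each other. Let $q''$ be the point $\lfloor y+Z\rfloor$, written in the coordinates $q$. It remains to compare $q'$ with $q''$, and we do this conditionally on a tame $B$.

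Both vectors are built one coordinate at a time. Suppose they agree before index $k$. By (5.2), their $k$-th coordinates are obtained by rounding down, to the same progression, the numbers
$$q_k+Z_k\qquad\text{and}\qquad q_k+Z_k+\psi_k(q)-\psi_k(q').$$
Coupling these Gaussians optimally at each step bounds the total variation distance by

$$\sum_k\mathbf E\min\big(1,\ |\psi_k(q)-\psi_k(q')|/\sigma_k\big).\tag{5.7}$$

By (5.1), tameness and Parseval's identity, $\|q\|_{\ell^1}\le C\lambda\sqrt m\le CN^{-1/3}$. Also $\|q-q'\|_{\ell^1}\le\sum_k(|Z_k|+h_k)$. This sum has mean $O(m\sqrt\tau)$, and it exceeds $N^{-1/2}$ with probability $O(N^{-2})$.

The $\ell^1$ norm of power series is submultiplicative. So outside that event,
$$\sum_k|\psi_k(q)-\psi_k(q')|\le CN^{-1/3}\|q-q'\|_{\ell^1}.$$
Thus (5.7) is $O(mN^{-1/3})=O(N^{-1/6})$. Averaging over $B$ proves Proposition 3, and with it Theorem 1. ∎

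## 6. The domain of the traces

We prove Theorem 2. Traces of a real spectrum satisfy $\operatorname{tr}K(H)^2\ge0$ for every real polynomial $K$. We choose a $K$ concentrated at the edge of the spectrum and show that the Gaussian weights violate this inequality.

Let $l=\lfloor m/2\rfloor$ and $K=U_0+\dots+U_l$. Then
$$K(z+z^{-1})=\sum_{|k|\le l}\Big(1+\Big\lfloor\frac{l-|k|}2\Big\rfloor\Big)z^k.$$
So $K^2=F_0+\sum_{k=1}^{2l}F_kT_k$, where $0\le F_k\le Cl^3$ for all $k$ and $F_k\ge cl^3$ for $k\le l/2$. Integration against the semicircle law gives $F_0-F_2=\|K\|^2=l+1$. Hence every $B\in\mathfrak B_N$ satisfies

$$0\le\operatorname{tr}K(H)^2=N(l+1)+\sum_{k=3}^{2l}F_k(\mu_k+ky_k).$$

Since $m\ge c_0N^{1/3}$, this implies

$$\sum_{k=3}^{2l}kF_ky_k\ge-C'l^4,\tag{6.1}$$

with $C'$ depending only on $c_0$.

On the other hand, $\sum kF_ky_k^*$ is a centred Gaussian of variance $2\sum kF_k^2\ge cl^8$. So $y^*$ violates (6.1) with probability bounded below. Rounding only decreases coordinates, so $\lfloor y^*\rfloor$ violates it with at least the same probability. By (2.3), the weights $V\gamma$ give mass bounded below to admissible points at which $Q=0$. ∎

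## 7. Application to characteristic polynomials

**Corollary 1.** *Let $0<\varepsilon<1/6$ and $3\le m\le N^{1/6-\varepsilon}$, and let $B$ be uniform in $\mathfrak B_N$.*

*(a) For all admissible $\boldsymbol t$ outside a set of mass $O(N^{-\varepsilon/2})$, under both $Q$ and $V\gamma$, the number of matrices in $\mathfrak B_N$ with traces $\boldsymbol t$ is*
$$\big(1+O(N^{-\varepsilon/2})\big)\,2^{N(N-1)/2}\,V\gamma(y(\boldsymbol t)).$$

*(b) For every odd positive integer $M$, the coefficients of $X^{N-3},\dots,X^{N-m}$ in $\det(XI-B)$, reduced modulo $M$, are within $O(N^{-\varepsilon}+MN^{-3/2})$ of the uniform law on $(\mathbb Z/M\mathbb Z)^{m-2}$ in total variation.*

*(c) For fixed $j\ge3$, the class of $\det(XI-B)$ modulo $2^j$ is asymptotically uniform on a set of $2^{\binom{j-2}2}$ classes for even $N$, and on twice as many for odd $N$.*

*Proof.* Part (a) follows from Theorem 1 by Markov's inequality.

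For the other parts we may replace $y$ by $\lfloor y^*\rfloor$. Given the earlier coordinates, the $k$-th coordinate is a Gaussian of variance $2/k$ rounded to a progression of step $h_k$. A shift by at most $M$ steps changes this Gaussian by $O(Mh_k\sqrt k)$ in total variation. So the position in the progression is uniform modulo $M$ up to this error, for any $M$. The errors sum to $O(MN^{-3/2})$.

One step changes $g_k$ by $2$, or by $1$ if $k=3$ and $N$ is odd. The coefficients of $\det(XI-B-I)$ are the numbers $2^{k-1}g_k$, and they are related to those of $\det(XI-B)$ by a unipotent triangular integer map. This proves (b).

For (c), take $m=j$ and $M=2^j$. The class is described by the residues of $g_k$ modulo $2^{j-k+1}$, for $3\le k\le j$. The progression for $g_k$ depends only on the earlier $g_i$ modulo $4$, which are part of these data. So the $k$-th residue takes $2^{j-k}$ asymptotically equally likely values, or twice as many if $k=3$ and $N$ is odd. ∎

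The numbers of classes in (c) are those bounded in [12] and shown to be attained in [13].

## 8. Discussion

For the Bernoulli ensemble and $m\le N^{1/6-\varepsilon}$, the stationary solution of the Fokker–Planck equation describes the individual probabilities $Q(\boldsymbol t)$ in total variation. The congruences of Proposition 1 are the only effect of integrality that is visible at this accuracy.

We have not determined what happens for $m$ between $N^{1/6}$ and $N^{1/3}$. The exponent $1/6$ arises in several places in the proof. The clearest is in Section 4, where the induction costs $\exp(Cm^3\log N)$, while for a polynomial concentrated at the spectral edge our estimates gain only about $\exp(-N/m^3)$. We conjecture that $\mathcal E(N,m)\to0$ whenever $m=o(N^{1/3})$.

The proof also relies on the independence of one row from the rest of the matrix. It therefore does not apply as it stands to random regular graphs, which were among the motivations of [2].

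## Appendix A. Proofs of Proposition 1 and Lemma 5

For a sign matrix $J-I-2A$ of any order, the matrix determinant lemma gives

$$\Phi(w)=\det(I+wA)\big(2-w\,\mathbf 1^{\mathsf T}(I+wA)^{-1}\mathbf 1\big)\in\mathbb Z[w].\tag{A.1}$$

Since $A$ is symmetric with zero diagonal, every integer vector $x$ satisfies

$$x^{\mathsf T}A^{2j+1}x\equiv0,\qquad x^{\mathsf T}A^{2j}x\equiv x^{\mathsf T}A^j\mathbf 1\pmod2.\tag{A.2}$$

By induction, $\mathbf 1^{\mathsf T}A^j\mathbf 1$ is even for all $j\ge1$. If the order is even, this also holds for $j=0$, and (A.1) shows that $\Phi\in2\mathbb Z[w]$.

Now use the notation of Section 5, and put
$$D=\det(I+wA),\qquad \ell(w)=u^{\mathsf T}(I+wA)^{-1}\mathbf 1=\sum_j\ell_jw^j.$$
Applying Schur's formula to both factors of (A.1) gives

$$\Phi_B=\Phi_{B'}\cdot\big(1-w^2u^{\mathsf T}(I+wA)^{-1}u\big)-wD\,(1-w\ell)^2.\tag{A.3}$$

By (A.2), the first bracket is congruent to $(1-w\ell)^2$ modulo $2$. For odd $N$ the polynomial $\Phi_{B'}$ has even coefficients, so

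$$\Phi_B\equiv(\Phi_{B'}-wD)(1-w\ell)^2\pmod4.\tag{A.4}$$

*Proof of Proposition 1.* For even $N$, admissibility has just been shown. For odd $N$, (A.4) shows that changing the last row and column multiplies $\Phi_B$, modulo $4$, by the square of an element of $1+w\mathbb Z[[w]]$. By symmetry the same holds for every row. Every $B$ can be reached by such changes from $J-I$, for which $\Phi=2-Nw$. This proves admissibility.

For even $N$, each $g_k$ ranges over $2\mathbb Z$. For odd $N$, write $f=1+\sum f_jw^j$. Only the $f_j$ modulo $2$ matter. The coefficients of $1,w,w^2$ in $(2-Nw)f^2$ are automatically $2,-N,0$ modulo $4$. The remaining conditions are

$$g_3\equiv-N(f_1^2+2f_2),\qquad g_k\equiv2f_{k-1}+(\text{a function of }f_1,\dots,f_{k-2})\quad(k\ge4)\pmod4.\tag{A.5}$$

So $g_3$ is an arbitrary integer. For $k\ge4$, the earlier $g_i$ modulo $4$ determine $f_1,\dots,f_{k-2}$ modulo $2$, and $g_k$ then ranges over a coset of $2\mathbb Z$. A unit step in $g_k$ is a step of length $2^{k-1}n^{-k/2}$ in $y_k$, which gives the stated $h_k$. ∎

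*Proof of Lemma 5.* Put $\xi_j=\frac18v^{\mathsf T}\big((B'+I)/2\big)^jv$. Schur's formula gives

$$\Phi_B=\Phi_{B'}\cdot\Big(1-\frac w2-\frac{nw^2}4-2\sum_{j\ge1}\xi_jw^{j+2}\Big).$$

This formula and (5.1) are both substitutions in the Laurent series identity
$$\det(XI-B)=\det(XI-B')\Big(X-\sum_{j\ge0}v^{\mathsf T}B'^jv\,X^{-j-1}\Big).$$
They therefore remain consistent when $\xi_1,\dots,\xi_d$ are treated as free real variables. In particular, $g$ and $q$ are invertible affine functions of $\xi$.

Moreover $\theta\cdot q=\frac18v^{\mathsf T}p_\theta(-(B'+I)/2)v$. Up to a constant this is $\sum_{j\ge1}(-1)^jp_{\theta,j}\xi_j$, where the $p_{\theta,j}$ are the coefficients of $p_\theta$. So $\Lambda$ is $\mathbb Z^d$ in the coordinates $\xi$. In the coordinates $g$ it is

$$\Lambda_g=2\Phi_{B'}\,w^3\mathbb Z[w]\bmod w^{m+1}.$$

*Odd $N$.* Here $\Phi_{B'}\in2(1+w\mathbb Z[w])$, so $\Lambda_g=4\mathbb Z^d$. By (A.5), the admissible cosets correspond bijectively to the classes of $f$ modulo $(2,w^m)$. By (A.4), the class belonging to $B$ is $f_0(1-w\ell)$, where $f_0$ is the series belonging to $u=0$.

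Take $\Gamma=(\mathbb Z/2\mathbb Z)^{m-1}$ and $r=(\ell_0,\dots,\ell_{m-2})\bmod2$. The map in (ii) is then a bijection. The nontrivial characters correspond to the nonzero $\alpha$ with coefficients in $\{0,\frac12\}$, which gives (i).

*Even $N$.* The admissible set is $2\mathbb Z^d$, and $\Lambda_g$ has index $2^{m-2}$ in it. Since $\Phi_{B'}=2-nw+O(w^3)$ with $n$ odd, Hensel's lemma gives a root $w_0$ of $\Phi_{B'}$ in the $2$-adic integers $\mathbb Z_2$, with $w_0\equiv2\pmod4$.

The map $g\mapsto\sum_{k=3}^mg_kw_0^k$ sends $2\mathbb Z^d$ onto $16\mathbb Z_2/2^{m+2}\mathbb Z_2$ and annihilates $\Lambda_g$. The target has order $2^{m-2}$, so the kernel is exactly $\Lambda_g$. The coset belonging to $B$ is therefore described by $\Phi_B(w_0)$ modulo $2^{m+2}$. By (A.3),

$$\Phi_B(w_0)=-w_0D(w_0)\big(1-w_0\ell(w_0)\big)^2,$$

and $D(w_0)$ is a unit.

Take $\Gamma=\mathbb Z/2^{m-1}\mathbb Z$ and $r=\ell(w_0)\bmod2^{m-1}$. As $r$ runs over $\Gamma$, the number $1-w_0r$ runs over the odd residues modulo $2^m$. Its square takes each value in $1+8\mathbb Z$ modulo $2^{m+1}$ exactly twice. So each of the $2^{m-2}$ cosets arises twice, which proves (ii).

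A nontrivial character is $e(ar/2^{m-1})$, where $a$ is $2^b$ times an odd number and $b\le m-2$. The coefficients of the corresponding $\alpha$ are the $2$-adic fractional parts of $a(-w_0)^j/2^{m-1}$. These lie in $2^{1-m}\mathbb Z$, equal $\frac12$ for $j=m-2-b$, and vanish for larger $j$. This proves (i). ∎

## Appendix B. Proof of Lemma 1

In this appendix, "with high probability" means with probability $1-O(N^{-K})$ for every fixed $K$. Put $\eta=\varepsilon/8$.

The entries of $H$ are independent up to symmetry, centred, and bounded by $n^{-1/2}$. Their variance matrix $(J-I)/n$ is doubly stochastic, with all nontrivial eigenvalues equal to $-1/n$. The rigidity theorem of Erdős, Yau and Yin [21, Theorem 2.2] therefore applies. It gives, with high probability, that $\|H\|\le2+N^{-1/2}$, and that the eigenvalue counting function differs from $N$ times the semicircle distribution function by at most $N^\eta$.

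By interlacing, the norm bound passes to all principal submatrices. The counting bound passes, with an extra error of at most $2$, to the matrices obtained by deleting at most two indices.

For $z\in\mathcal C$, the point $z+z^{-1}$ is at distance at least $m^{-2}$ from $[-2,2]$. On $|x|\le2+N^{-1/2}$, the function $(z+z^{-1}-x)^{-1}$ therefore has supremum and total variation $O(m^2)$. For a product of two such functions the bound is $O(m^4)$. The semicircle averages are $z$ and $zz'/(1-zz')$ respectively, because the $U_k$ are orthonormal.

Integration by parts now gives (2.5). For the resolvent $G^{(S)}$ with a set $S$ of at most two indices deleted, it also gives

$$n^{-1}\operatorname{tr}G^{(S)}=z+O(N^{-2/3}),\qquad\|G^{(S)}\|_{\rm HS}^2=\operatorname{tr}G^{(S)}(z)G^{(S)}(\bar z)\le CNm.$$

Let $x_i$ be the $i$-th column of $H$, with the deleted coordinates omitted. Schur's formula gives

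$$\frac1{G_{ii}}=z+z^{-1}-x_i^{\mathsf T}G^{(i)}x_i,\qquad G_{ij}=G_{ii}G^{(i)}_{jj}\big(H_{ij}+x_i^{\mathsf T}G^{(ij)}x_j\big)\quad(i\ne j).$$

The Hanson–Wright inequality [22] implies that a uniform sign vector $x$ satisfies $\mathbf P(|x^{\mathsf T}Mx-\operatorname{tr}M|>u\|M\|_{\rm HS})\le Ce^{-cu}$. So, with high probability, both forms above differ from their conditional means by $O(N^\eta\sqrt{m/N})=o(\lambda)$. The first formula applies in the same way to $G^{(i)}_{jj}$.

Hence all entries of $G(z)-zI$ are $o(\lambda)$. A union bound over $N^2$ equally spaced points of $\mathcal C$, together with $\|\partial_zG\|\le Cm^4$, makes this uniform in $z$.

For $|S|\le m+1$ we have, on the complement of $S$,
$$G^{(S)}=G-G_{\cdot S}(G_{SS})^{-1}G_{S\cdot}.$$
Since $m\lambda\to0$ and $|z|\ge\frac23$, we have $\|(G_{SS})^{-1}\|\le2$. The correction to each entry is therefore $O(m\lambda^2)=o(\lambda)$, and $B$ is tame.

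Finally, let $u=(\|H\|-2)_+$. Then $|y_k|\le CNe^{m\sqrt u}$ for $k\le m$. The norm $\|H\|$ is a convex $O(N^{-1/2})$-Lipschitz function of the signs, with median at most $2+N^{-1/2}$. By (2.4), $\sqrt N\,u$ has a Gaussian tail. Since $m\le N^{1/4}$, it follows that $\mathbf E\,e^{8m\sqrt u}\le C$. ∎
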